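# What role models reveal about the cost of STEM when they raise potential earnings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a two-sector extended Roy model with perfect foresight, in which a scalar shifter raises potential *earnings*, rather than potential utilities, in the lower orthant order. We characterize the identified set for the non pecuniary cost of STEM with an explicit recursion. Each cost function in the set comes with a pointwise largest joint distribution function of potential earnings. Suppose the shifter increases the mass of STEM workers in every earnings bracket, and the cost is non negative and non increasing in the shifter. Then the identified set is either empty or runs from zero to a closed form *upper* bound. Without the condition on STEM workers, there may be no smallest cost, no test based on a bounded number of values of the shifter is sharp, and deciding whether any cost rationalizes the data is NP-hard.

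**Keywords:** Roy model, partial identification, monotone instrument, sharp testable implications, role models, Dilworth truncation.

## Introduction

Henry, Méango and Mourifié (2024), hereafter HMM, show how exposure to role models can reveal a non pecuniary cost of STEM fields for women. They assume that an observed shifter $Z$, such as the share of women on the STEM faculty, stochastically raises potential utilities. When realized earnings fail to rise with $Z$, a positive cost is needed to explain the data, and the smallest such cost is their lower bound.

Their argument for this assumption has two premises: role models make STEM less costly, and they do not lower potential earnings. An early version of their paper records these premises as sufficient conditions (Henry, Méango and Mourifié, 2020, Lemma 1). Both versions, however, derive the identified set from the conclusion alone. We ask what the premises themselves reveal about the cost.

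The answer can have the opposite sign. Take a cost $c(z)$ that does not depend on earnings. Write $m(z)$ for mean earnings and $p(z)$ for the STEM share. For $z<z'$, monotone utilities imply
$$m(z')-m(z)\ \ge\ c(z')\,p(z')-c(z)\,p(z),$$
whereas monotone earnings imply
$$m(z')-m(z)\ \ge\ c(z')\,[\,p(z')-p(z)\,].\tag{1}$$
Suppose the STEM share rises from a positive level while mean earnings fall. With non negative costs, the first inequality reveals a positive cost at $z$. The second forces a negative cost at $z'$.

We obtain three results, all for a scalar shifter and perfect foresight. We read "do not lower potential earnings" in the lower orthant order, which is the weakest reading that supports HMM's argument.

First, Theorem 1 characterizes the identified set, with no smoothness conditions on the data and with discrete or continuous $Z$. The main step shows that, for a given cost, one rationalization is least favorable at all earnings levels and all values of $Z$ at once. It can be built one value of $Z$ at a time.

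Second, Theorem 2 gives the identified set in closed form for non negative, non increasing costs, when $Z$ increases the mass of STEM workers in every earnings bracket. Either zero cost rationalizes the data, or no non negative cost does. The information is all in the upper bound. If $Z$ happens to be independent of potential earnings, that bound equals the true cost under the regularity conditions of Proposition 1.

Third, Theorem 3 shows that the general case has no such simple solution. There may be no smallest cost. A cost function can pass every test that omits one value of $Z$ and still be rejected. Deciding whether the identified set is empty is NP-hard.

### Related Literature

Bayer, Khan and Timmins (2011), D'Haultfœuille and Maurel (2013) and Lee and Park (2023) identify non pecuniary components under support, separability or exclusion restrictions. The idea that marginal entrants reveal the cost is central to Lee and Park (2023) and to Eisenhauer, Heckman and Vytlacil (2015). Proposition 1 shows that this argument survives as a sharp upper bound when exclusion is weakened to monotonicity.

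Monotone instruments go back to Manski and Pepper (2000) and Blundell, Gosling, Ichimura and Meghir (2007). Mourifié, Henry and Méango (2020) impose monotonicity on potential earnings in the classical Roy model, and show that its sharp testable implication is stochastic monotonicity of realized earnings. Bertanha et al. (2026) combine Roy selection with monotone marginals in centralized admissions. Neither treats an unknown cost that moves the boundary between sectors as $Z$ varies. We know of no earlier characterization for that case under monotone earnings.

We borrow two tools. Lemma 1 is a joint distribution version of the competing risks bounds of Peterson (1976), in the spirit of Bedford and Meilijson (1997). The operator in our recursion is a Dilworth truncation, and the uncrossing argument in Lemma 2 is standard for such truncations (Lovász, 1983; Frank and Tardos, 1988). Sums over disjoint intervals also appear in Kim's (2014) bounds on treatment effect distributions with known marginals.

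### Outline

Section 1 sets up the model and characterizes the identified set. Section 2 derives closed form bounds under entry into STEM. Section 3 establishes the limits of such bounds, and Section 4 discusses the scope of the results. All proofs are in the appendix.

## 1. Extended Roy model with monotone earnings

We observe earnings $Y\in\mathbb R$, a sector indicator $D$, equal to $1$ for STEM, and a shifter $Z$ with values in a Borel set $\mathcal Z\subseteq\mathbb R$. The data $\pi$ consist of the conditional distribution of $(Y,D)$ given $Z=z$, for every $z\in\mathcal Z$. Write
$$F_d(y|z):=\mathbb P(Y\le y,D=d\,|\,Z=z),\qquad A_z(a,b):=F_0(a|z)+F_1(b|z).$$

Potential earnings $(Y_0,Y_1)$ take values in $[-\infty,\infty)^2$, where $-\infty$ means that the sector offers nothing. Their conditional cdf is $H_z(a,b):=\mathbb P(Y_0\le a,Y_1\le b\,|\,Z=z)$.

A *cost function* is a measurable $C:\mathbb R\times\mathcal Z\to\mathbb R$ such that each $g_z(y):=y-C(y,z)$ is an increasing bijection of $\mathbb R$. We set $g_z(-\infty)=-\infty$. The *indifference curve* is $\Gamma_z:=\{(g_z(b),b):b\in\mathbb R\}$. We call $C$ *regular* if it is non negative and non increasing in $z$.

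**Assumption 1 (Selection).** $Y=Y_D$. If $g_Z(Y_1)>Y_0$ then $D=1$, and if $g_Z(Y_1)<Y_0$ then $D=0$.

This is HMM's perfect foresight rule. As in their model, ties may be broken in any way.

### 1.1. Monotone earnings

**Assumption 2 (Monotone earnings).** For all $(a,b)\in\mathbb R^2$, $H_z(a,b)$ is non increasing in $z$.

HMM's Assumption 3′ asks that $\mathbb P(u(Y_0,0,Z)\le\nu,\ u(Y_1,1,Z)\le\nu\,|\,Z=z)$ be non increasing in $z$. Assumption 2 holds if and only if this is true for *every* utility $u(y,d,z)$ that is continuous and increasing in $y$ and non decreasing in $z$. Indeed, the event in question is a lower orthant that shrinks as $z$ grows. Conversely, take $u(y,0,z)=y-a$, $u(y,1,z)=y-b$ and $\nu=0$.

Assumption 2 is implied by *joint stochastic monotonicity*, which requires $\mathbb P((Y_0,Y_1)\in U\,|\,Z=z)$ to be non decreasing in $z$ for every upper set $U$.

**Definition 1 (Identified set).** A cost function *rationalizes* $\pi$ if some conditional distributions of $(Y_0,Y_1,D)$ given $Z$ satisfy Assumptions 1 and 2 and generate $\pi$. Call $\mathcal C(\pi)$ the set of such functions, and $\mathcal C_+(\pi)$ the set of its regular elements.

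### 1.2. Characterization of the set of cost functions that rationalize the data

Under Assumption 1, if $a\ge g_z(b)$, then
$$A_z(a,b)-H_z(a,b)=\mathbb P(D=0,\ Y_0\le a,\ Y_1>b\,|\,Z=z).\tag{2}$$
The gap $A_z-H_z$ therefore counts women who turned down a STEM offer above $b$ for a job paying at most $a$. It vanishes on $\Gamma_z$.

Two forces bound this gap from below. By Assumption 2, it must grow with $z$ by at least the change in $A_z$. Also, a woman counted in (2) has $Y_0\in(g_z(b),a]$, so gaps attached to disjoint intervals count different women and must be added up. We show that nothing else restricts the gap.

For a function $R$ on $\mathbb R^2$ with $R\le0$ on $\Gamma_z$, define
$$T_zR(a,b):=\sup\sum_{k=1}^nR(a_k,b_k).$$
The supremum is over $n\ge0$ and sequences such that
$$g_z(b)\le g_z(b_1)\le a_1\le g_z(b_2)\le\dots\le g_z(b_n)\le a_n\le a\qquad\text{if }a\ge g_z(b),$$
$$a\le a_1\le g_z(b_1)\le a_2\le\dots\le a_n\le g_z(b_n)\le g_z(b)\qquad\text{if }a\le g_z(b).$$
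The empty sum is zero, so $T_zR\ge\max\{R,0\}$, and $T_zR=0$ on $\Gamma_z$.

Given $z_1<\dots<z_K$ in $\mathcal Z$, set
$$N_1:=0,\qquad R_t:=N_{t-1}+A_{z_t}-A_{z_{t-1}},\qquad N_t:=T_{z_t}R_t.\tag{3}$$
The recursion continues as long as
$$R_t\le0\quad\text{on }\Gamma_{z_t}.\tag{4}$$

**Theorem 1 (Characterization).** *A cost function $C$ belongs to $\mathcal C(\pi)$ if and only if (4) holds for $t=2,\dots,K$, along every finite sequence $z_1<\dots<z_K$ in $\mathcal Z$.*

*In that case, let $N^C_z$ be the supremum of $N_K$ over the sequences that end at $z_K=z$. Then $H^C_z:=A_z-N^C_z$ is the conditional cdf of potential earnings in a rationalization with cost $C$. Every rationalization with cost $C$ satisfies $H_z\le H_z^C$ for all $z$.*

If $\mathcal Z$ is finite, the single sequence that lists all its values suffices. If earnings also have finite support, then $H^C_z$ is carried by that support and $-\infty$, since rounding unchosen earnings down preserves both assumptions. Each step of (3) is then a longest path computation in an acyclic graph, so a given cost can be checked in polynomial time.

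#### Pairs of values of the shifter

**Corollary 1.** *If $C\in\mathcal C(\pi)$, then for all $z<z'$ and all $\nu\in\mathbb R$,*
$$\mathbb P\big(Y-DC(Y,z')\le\nu\,|\,Z=z'\big)\ \le\ \mathbb P\big(Y-DC(Y,z')\le\nu\,|\,Z=z\big).\tag{5}$$
*If $\mathcal Z$ has two elements, the converse holds.*

HMM's inequality evaluates each group at its own cost. Inequality (5) evaluates both groups at the cost faced by the group with more role models, as a Paasche index does with prices. A high cost at $z$ can no longer explain low earnings at $z'$.

When $C(y,z)=c(z)$ and earnings are integrable, (5) implies (1). The Wald ratio $[m(z')-m(z)]/[p(z')-p(z)]$ is thus an upper bound on $c(z')$ if the STEM share rises, and a lower bound if it falls.

Inequality (1) does not need perfect foresight. Suppose choices maximize $\mathbb E[Y_d|\mathcal I]-d\,c(Z)$, where $Z$ and $D$ are $\mathcal I$-measurable, and expected earnings satisfy Assumption 2. Corollary 1 applied to expected earnings again gives (1).

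#### Shape of the identified set and forgone earnings

**Corollary 2.** *Let $C\in\mathcal C(\pi)$, and define $J^C(y,z):=\{c:N^C_z(y-c,y)=0\}$.*

1. *Each $J^C(y,z)$ is an interval containing $C(y,z)$. Every cost function $C'$ with $C'(y,z)\in J^C(y,z)$ for all $(y,z)$ belongs to $\mathcal C(\pi)$ and has $H^{C'}=H^C$. These bands of cost functions partition $\mathcal C(\pi)$.*
2. *Among rationalizations with cost $C$, the minimum of $\mathbb E[\max\{Y_0,Y_1\}-Y\,|\,Z=z]$ is $\int N^C_z(y,y)\,dy$. It is attained for all $z$ simultaneously.*

Under monotone utilities alone, the corresponding minimum in part 2 is always zero, since unchosen earnings can be set to $-\infty$. Monotone earnings can show that the cost actually keeps women out of better paid jobs.

## 2. Closed form bounds when role models draw women into STEM

Let $C$ be non negative and put $h:=g_{z'}^{-1}(y)\ge y$. Then (5) can be rearranged as
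$$\mathbb P(Y\le y|z')-\mathbb P(Y\le y|z)\ \le\ \mathbb P(y<Y\le h,D=1|z)-\mathbb P(y<Y\le h,D=1|z').\tag{6}$$
Every failure of stochastic monotonicity of earnings must therefore be matched by a *loss* of STEM workers in an earnings bracket just above it. We now consider data in which there is no such loss.

**Definition 2 (Entry).** The data satisfy the *entry condition* if $\mathbb P(Y\in B,D=1\,|\,Z=z)$ is non decreasing in $z$ for every Borel set $B$.

This condition involves observables only. It is one half of the instrument validity inequalities of Balke and Pearl (1997) and Kitagawa (2015). Define
$$\bar C(y,z):=\sup\big\{c:\ A_z(a,y)\le A_{\tilde z}(a,y)\ \text{ for all }a\ge y-c\text{ and all }\tilde z\le z\text{ in }\mathcal Z\big\},$$
with $\sup\emptyset=-\infty$.

**Theorem 2 (Sharp bounds under entry).** *Suppose $\pi$ satisfies the entry condition.*

1. *$\mathcal C_+(\pi)$ is the set of regular cost functions such that $C\le\bar C$.*
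2. *If $Y$ is stochastically non decreasing in $Z$, then $0\in\mathcal C_+(\pi)$. Otherwise, no non negative cost function rationalizes $\pi$.*

*Both statements remain true if Assumption 2 is replaced by joint stochastic monotonicity.*

HMM exclude a zero cost only when $Y$ fails to be stochastically monotone. Under entry, those are exactly the data that refute the premises offered for their assumption. Their bound remains valid under monotone utilities, but a non negative cost then requires that role models lower potential earnings somewhere.

The upper bound, on the other hand, can be exact.

**Proposition 1 (Exactness of the upper bound).** *Let $\mathcal Z$ be an open interval. Suppose the data are generated under Assumption 1 by a regular cost $C^\circ$ that is continuous and strictly decreasing in $z$. Suppose $(Y_0,Y_1)$ is independent of $Z$, with a positive density on $\mathbb R^2$. Then the entry condition holds and $\bar C=C^\circ$. Hence $\mathcal C_+(\pi)$ is the set of regular costs with $0\le C\le C^\circ$.*

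## 3. Limits to closed form bounds

Under monotone utilities, HMM's Theorem 2 involves only pairs of values of $Z$, and their Propositions 1 and 2 deliver a smallest cost function under the conditions stated there. Both features are lost in general under monotone earnings. A woman who leaves STEM when $Z$ rises keeps her STEM offer at all higher values of $Z$. Which offers are left outstanding depends on the cost, and a lower cost can leave more of them.

**Theorem 3.** *The following hold under Assumption 2, and also when it is replaced by joint stochastic monotonicity.*

1. *There is a finitely supported $\pi$, with three values of $Z$, such that $\mathcal C_+(\pi)$ is non empty, is not convex, and has no smallest element.*
2. *For every $K\ge3$, there are a finitely supported $\pi$ with $K$ values of $Z$ and a regular cost that rationalizes the data at any $K-1$ of these values, but does not rationalize $\pi$.*
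3. *Given a finitely supported $\pi$ with rational probabilities written in binary, it is NP-hard to decide whether $\mathcal C_+(\pi)$ is non empty. The same is true of $\mathcal C(\pi)$. Five levels of STEM earnings suffice.*

Unless P = NP, no pair of bounds computable in polynomial time can cross exactly when the model is rejected.

## 4. Discussion

HMM report that the propensity to choose STEM in their German sample rises with the feminization of the faculty, while earnings are not stochastically monotone. A rising propensity is weaker than the entry condition, and we have not reanalyzed their data. We therefore do not claim that those data reject monotone earnings. Inequality (6) says what to check.

Our results concern identification with a scalar shifter. We do not treat vector shifters or inference. The reduction in Theorem 3 uses large integers, so it leaves open an algorithm that is polynomial in the sample size for empirical distributions.

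Under joint stochastic monotonicity, condition (4) remains necessary but need not be sufficient. Take two equally likely observations at each of four values of $Z$, with constant costs $(3,3,3,0)$.

| $z$ | non-STEM earnings | STEM earnings |
|---|---|---|
| 1 | 1 | 5 |
| 2 | 1, 3 | none |
| 3 and 4 | 3 | 5 |

Assumption 2 holds with potential earnings $\{(1,-\infty),(-\infty,5)\}$ at $z=1$, $\{(1,-\infty),(3,5)\}$ at $z=2$, and $\{(3,-\infty),(1,5)\}$ thereafter. Under joint stochastic monotonicity, at least half the population has $Y_0\ge3$ and $Y_1\ge5$ from $z=2$ on. These women are outside STEM at $z=3$, so everyone has $Y_1\ge5$ there. This contradicts the choices at $z=4$.

## Appendix. Proofs of results in the main text

A function on $\mathbb R^2$ is the cdf of a distribution on $[-\infty,\infty)^2$ if and only if it is non negative, non decreasing, supermodular and right-continuous, with supremum $1$. In particular, $A_z$ is the cdf obtained by setting unchosen earnings to $-\infty$.

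In Lemmas 1 and 2 we fix $z$ and drop it from the notation. Let $\mu_d$ be the measure with distribution function $F_d$. Call a cdf $H$ *compatible* if $H\le A$ everywhere and $H=A$ on $\Gamma$.

**Lemma 1.** *A cdf $H$ is the cdf of $(Y_0,Y_1)$, for some $(Y_0,Y_1,D)$ that satisfies Assumption 1 and generates $(F_0,F_1)$, if and only if it is compatible. In that case (2) holds for $a\ge g(b)$, and its mirror image holds for $a\le g(b)$.*

*Proof.* For any such vector,
$$A(a,b)-H(a,b)=\mathbb P(D=0,Y_0\le a,Y_1>b)+\mathbb P(D=1,Y_0>a,Y_1\le b).$$
By Assumption 1, the second term vanishes if $a\ge g(b)$, and the first vanishes if $a\le g(b)$. This proves necessity and (2).

Conversely, let $(Y_0,Y_1)$ have a compatible cdf $H$. Replacing $Y_1$ by $g(Y_1)$, we may take $g$ to be the identity. Since $H=A$ on the diagonal, $\max\{Y_0,Y_1\}$ has law $\mu_0+\mu_1$. Split this law as $\nu_0+\nu_1+\nu_=$, according to whether $Y_0>Y_1$, $Y_1>Y_0$ or $Y_0=Y_1$. For $s<t$,
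$$\mathbb P(Y_1\le s<Y_0\le t)=H(t,s)-H(s,s)\le A(t,s)-A(s,s)=\mu_0(s,t].$$
Sum this inequality over the cells of the $n$-th dyadic partition of $(s,t]$. The union of the events on the left increases with $n$ to $\{Y_1<Y_0,\ s<Y_0\le t\}$. Hence $\nu_0\le\mu_0$, and symmetrically $\nu_1\le\mu_1$.

It follows that $\nu_==(\mu_0-\nu_0)+(\mu_1-\nu_1)$ is a sum of two positive measures. Breaking a tie at $y$ in favor of STEM with probability $d(\mu_1-\nu_1)/d\nu_=(y)$ generates $(F_0,F_1)$. ∎

**Lemma 2.** *Let $H$ be a cdf such that $R:=A-H\le0$ on $\Gamma$. Then $A-TR$ is the pointwise largest compatible cdf below $H$.*

*Proof.* Again take $g$ to be the identity. Put $N:=TR$ and $H':=A-N$. Identify a point $(a,b)$ such that $b<a$ with the interval $(b,a]$. Since $R\le0$ on the diagonal, degenerate intervals can be dropped. Thus $N(I)$ is the supremum of $\sum_kR(I_k)$ over finite disjoint families of subintervals of $I$. Arguments for points with $b>a$ are symmetric.

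*Step 1: $H'$ dominates every compatible cdf $G\le H$.* Realize $G$ as in Lemma 1. By (2),
$$R(a_k,b_k)\le A(a_k,b_k)-G(a_k,b_k)=\mathbb P(D=0,\ Y_0\le a_k,\ Y_1>b_k).$$
The event on the right implies $Y_0\in(b_k,a_k]$. For disjoint subintervals of $(b,a]$, these events are therefore disjoint, and they are contained in $\{D=0,Y_0\le a,Y_1>b\}$. Hence $N\le A-G$.

*Step 2: $H'$ is non decreasing.* It suffices to compare points on the same side of the diagonal. On $\{b\le a\}$, $N$ is non increasing in $b$, so $H'$ is non decreasing in $b$.

Now let $b\le a\le a'$, and take a disjoint family in $(b,a']$. For a member $(s,t]$ with $t>a$, put $r:=\max\{s,a\}$. Since $H$ is non decreasing,
$$R(t,s)\le R(r,s)+\mu_0(r,t].$$
If $s\ge a$, then $R(r,s)=R(s,s)\le0$. Otherwise $(s,r]$ is a subinterval of $(b,a]$. Summing over the family gives
$$N(a',b)\le N(a,b)+\mu_0(a,a'].$$
Taking $a=b$ shows that $N$ is finite. The inequality then says that $H'$ is non decreasing in $a$.

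*Step 3: $H'$ is supermodular.* Since $A$ is additive in its two arguments, we must show that $N$ is submodular. Any rectangle can be cut into rectangles lying on one side of the diagonal and squares of the form $[s,t]^2$. For such a square, the required inequality is
$$N(s,s)+N(t,t)=0\le N(t,s)+N(s,t),$$
which holds. For a rectangle below the diagonal, with $b\le b'\le a\le a'$, put $I=(b,a]$ and $J=(b',a']$. The required inequality is
$$N(I)+N(J)\le N(I\cup J)+N(I\cap J),\tag{7}$$
where $N(\emptyset)=0$.

Take a disjoint family in $I$ and one in $J$, and pool them. Whenever two members intersect without being nested, replace them by their union and their intersection. Since $R$ is submodular, the total weight does not fall. The number of members covering each real number is unchanged. The sum of squared lengths strictly increases while the endpoints stay in a fixed finite set, so the process stops.

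At that stage, any two members are nested or disjoint. Each real number is covered at most twice, and twice only if it lies in $I\cap J$. One copy of each maximal member gives a disjoint family in $I\cup J$. The remaining members form a disjoint family in $I\cap J$. This proves (7).

*Step 4: $H'$ is a compatible cdf below $H$.* Since $N\ge\max\{R,0\}$, we have $H'\le\min\{H,A\}$. Also $H'=A$ on the diagonal. By Step 2, $H'$ is then non negative with supremum $1$. Its right-continuous version $H'_+\ge H'$ is therefore a cdf. Since $H$ and $A$ are right-continuous, $H'_+$ is compatible and lies below $H$. Step 1 gives $H'_+\le H'$, so $H'=H'_+$. ∎

**Proof of Theorem 1.** By Lemma 1, rationalizations correspond to families of compatible cdfs that are non increasing in $z$. Such a family is measurable in $z$ by monotonicity. The tie-breaking probabilities can be chosen jointly measurable by the Radon–Nikodym theorem for kernels.

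First let $\mathcal Z=\{z_1<\dots<z_K\}$, and put $H_t^*:=A_{z_t}-N_t$, so that $R_t=A_{z_t}-H^*_{t-1}$. The cdf $H_1^*=A_{z_1}$ is compatible and dominates every compatible cdf. If (4) holds for every $t$, Lemma 2 shows that $H^*_1\ge\dots\ge H^*_K$ are compatible cdfs. Hence $C\in\mathcal C(\pi)$.

Conversely, let $(H_t)$ be a rationalization, and suppose $H_{t-1}\le H^*_{t-1}$, which is true for $t=2$. Then $H_t\le H^*_{t-1}$. Since $H_t=A_{z_t}$ on $\Gamma_{z_t}$, condition (4) holds. Lemma 2 then gives $H_t\le H^*_t$, which completes the induction.

For general $\mathcal Z$, necessity and the bound $H_z\le H^C_z$ follow by restriction to finite subsets. For sufficiency, let $H^S_z$ be the largest solution on a finite set $S\ni z$. If $S\subseteq S'$, the solution on $S'$ restricts to a solution on $S$, so $H^{S'}_z\le H^S_z$. Therefore $H^C_z=\inf_SH^S_z$ is the limit of a decreasing net.

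This limit is non negative, non decreasing and supermodular in $(a,b)$, and non increasing in $z$. It lies below $A_z$ and equals $A_z$ on $\Gamma_z$, so its supremum is $1$. As an infimum of non decreasing right-continuous functions, it is right-continuous. Hence it is a compatible cdf. ∎

**Proof of Corollary 1.** For the sequence $z<z'$, condition (4) reads $A_{z'}\le A_z$ on $\Gamma_{z'}$. At the point $(\nu,g_{z'}^{-1}(\nu))$, this is (5). ∎

**Proof of Corollary 2.** By (2) and its mirror image, $N^C_z(a,y)$ vanishes at $a=g_z(y)$ and is non decreasing as $a$ moves away from that point in either direction. Hence $J^C(y,z)$ is an interval.

If $C'$ lies in the band, then $H^C$ is compatible with the curves of $C'$. So $C'\in\mathcal C(\pi)$ and $0\le N^{C'}\le N^C$. It follows that $N^{C'}$ vanishes on the curves of $C$. Thus $H^{C'}$ is compatible with $C$, and $H^{C'}\le H^C$. The two cdfs coincide, and so do the two bands.

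For part 2, in any rationalization,
$$A_z(y,y)-H_z(y,y)=\mathbb P(Y\le y<\max\{Y_0,Y_1\}\,|\,Z=z).$$
Integrate over $y$ and apply Theorem 1. ∎

**Proof of Theorem 2.** Let $z<z'$. Under entry, $A_{z'}(a,b)-A_z(a,b)$ is non decreasing in $b$. It is therefore non positive on $\Gamma_{z'}$ if and only if it is non positive on $\{a\ge g_{z'}(b)\}$. By right-continuity in $a$, the supremum defining $\bar C$ is attained when it is finite. Hence the inequalities (5), taken over all pairs, are equivalent to $C\le\bar C$. This proves necessity in part 1.

For sufficiency, let $C$ be regular and satisfy (5). At each $z$, give potential earnings $(y,-\infty)$ to a non-STEM worker earning $y$, and $(g_z(y),y)$ to a STEM worker earning $y$. Assumption 1 holds.

Fix $z<z'$, and let $\mu_d^z$ be the measure with distribution function $F_d(\cdot|z)$. By entry, $\lambda:=\mu_1^{z'}-\mu_1^z$ is a positive measure. Match the STEM workers at $z$ with STEM workers at $z'$ who have the same earnings. Their potential earnings weakly rise, since $g_z\le g_{z'}$.

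The unmatched workers at $z$ have $Y_1=-\infty$, and their $Y_0$ is distributed as $\mu_0^z$. The unmatched workers at $z'$ have $Y_0$ distributed as $\mu_0^{z'}+\lambda\circ g_{z'}^{-1}$. These two measures have the same mass, and (5) says that the second stochastically dominates the first. Matching by quantiles completes a coupling in which both potential earnings weakly rise. So joint stochastic monotonicity holds, and with it Assumption 2.

For part 2, if $Y$ is stochastically monotone, then $C=0$ satisfies (5), and part 1 applies. If a non negative cost rationalizes $\pi$, the right side of (6) is non positive by entry, so $Y$ is stochastically monotone. ∎

**Proof of Proposition 1.** Let $g_z$ correspond to $C^\circ$. For $z<z'$, let $E:=\{g_z(Y_1)<Y_0<g_{z'}(Y_1)\}$. Ties have probability zero, so
$$F_1(b|z')-F_1(b|z)=\mathbb P(E,Y_1\le b),\qquad F_0(a|z)-F_0(a|z')=\mathbb P(E,Y_0\le a).$$
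The first identity gives entry. Since $C^\circ\in\mathcal C_+(\pi)$, Theorem 2 gives $C^\circ\le\bar C$.

Now let $c>C^\circ(b,z')$ and $a:=b-c$. By continuity, there is $z<z'$ with $a<g_z(b)$. On $E$, the inequality $Y_0\le a$ then implies $Y_1<b$. Therefore
$$A_{z'}(a,b)-A_z(a,b)=\mathbb P(E,\ Y_0>a,\ Y_1\le b).$$
This probability is positive, because the event contains the non empty open set $\{y_1<b,\ a<g_z(y_1)<y_0<g_{z'}(y_1)\}$. Hence $\bar C(b,z')\le C^\circ(b,z')$. ∎

**Proof of Theorem 3.** In each construction, the population consists of finitely many equally likely women, and we measure probabilities in head counts. We write $*$ for $-\infty$ and underline observed earnings. Every rationalization below raises each woman's potential earnings with $z$, so it satisfies joint stochastic monotonicity. Every rejection uses only Assumption 2. This covers both versions of the theorem.

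*Part 1.* Consider the following data.

| $z$ | non-STEM earnings | STEM earnings |
|---|---|---|
| 1 | 2, 4, 4 | 5, 7, 7 |
| 2 | 1, 3, 3 | 6, 10, 10 |
| 3 | 3, 7, 7 | 6, 10, 10 |

Two women follow the path $(\underline4,*),(4,\underline{10}),(4,\underline{10})$. The constant costs $(6,6,0)$ rationalize the data when the other four follow

- $(*,\underline7),(\underline1,7),(\underline7,7)$;
- $(*,\underline7),(\underline3,7),(\underline7,7)$;
- $(\underline2,*),(\underline3,*),(\underline3,*)$;
- $(*,\underline5),(*,\underline6),(*,\underline6)$.

The constant costs $(4,4,2)$ rationalize the data when the other four follow

- $(*,\underline7),(\underline3,7),(\underline7,7)$, twice;
- $(*,\underline5),(\underline1,5),(\underline3,5)$;
- $(\underline2,*),(2,\underline6),(2,\underline6)$.

For these data,
$$R_2(a,b)=1_{[1,2)}(a)+2\cdot1_{[3,4)}(a)-1_{[5,6)}(b)-2\cdot1_{[7,10)}(b).$$
The average of the two costs, $(5,5,1)$, violates (4) at the point $(1,6)\in\Gamma_2$. So $\mathcal C_+(\pi)$ is not convex.

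A smallest element would satisfy $g_2(y)\ge y-4$ and $g_3(y)=y$. Condition (4) at $a=1$ and at $a=3$ gives $g_2(5)\le1$ and $g_2(7)\le3$, so both are equalities. Then $g_2(3)\le1\le g_2(6)\le3$, and
$$N_2(3,3)\ge R_2(1,3)+R_2(3,6)=3.$$
Since $A_3(3,3)-A_2(3,3)=-2$, we get $R_3(3,3)\ge1$. This contradicts (4).

*Part 2.* Let $\mathcal Z=\{1,\dots,K\}$ and $c:=2K$. The cost is $c$ for $z<K$ and $0$ at $z=K$. For each $k=2,\dots,K-1$ there is a pair of women, with potential earnings as follows.

| | first woman | second woman |
|---|---|---|
| $z<k$ | $(\underline{2k+1},\,*)$ | $(*,\,\underline{2k+c})$ |
| $z=k$ | $(2k+1,\,\underline{2k+1+c})$ | $(\underline{2k},\,2k+c)$ |
| $k<z<K$ | $(2k+1,\,\underline{2k+1+c})$ | $(\underline{2k+1},\,2k+c)$ |

The underlined entries define the data for $z<K$, and the table rationalizes them. At $z=K$, STEM earnings are the same as at $K-1$. One non-STEM worker earns $2K$, and the others earn $4K$.

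Suppose a value $j<K$ is omitted. The observations of pair $\max\{j,2\}$ can then be generated with no change of sector and with unchosen earnings $*$. At $z=K$, give $2K$ to the non-STEM member of that pair. Give $4K$ to the other non-STEM workers, which exceeds their STEM offers. So the cost rationalizes the data at any $K-1$ values.

Now use all values, and put $b_k:=2k-\tfrac12+c$. We have $(A_k-A_{k-1})(2k,b_k)=1$, so $N_k(2k+1,b_k)\ge1$. For $k<t<K$, $A_t-A_{t-1}$ vanishes at $(2k+1,b_k)$. Hence $N_{K-1}(2k+1,b_k)\ge1$.

The intervals $(2k-\tfrac12,2k+1]$ are disjoint and lie in $(g_{K-1}(2K),2K]=(0,2K]$. Concatenating families in the definition of $T$ gives $N_{K-1}(2K,2K)\ge K-2$. Since $A_{K-1}(2K,2K)=K-2$ and $A_K(2K,2K)=1$, we obtain $R_K(2K,2K)\ge1$. This violates (4).

*Part 3.* We reduce from PARTITION, which is NP-complete (Karp, 1972). Given positive integers $w_1\le\dots\le w_n$ with even sum $W$, it asks whether some $I\subseteq\{1,\dots,n\}$ has $\sum_{k\in I}w_k=W/2$. With $w_0:=0$, put
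$$M:=nW+1,\qquad e_k:=M(w_k-w_{k-1}),\qquad B:=Mw_n+W,$$
$$\bar\tau:=Mw_n+W/2,\qquad\bar\sigma:=B+MW/2+nW.$$
For any set $I$, define $\tau_0=\sigma_0=0$ and
$$\tau_k:=\tau_{k-1}+e_k+w_k1\{k\in I\},\qquad\sigma_k:=\sigma_{k-1}+e_k+w_k+\tau_k1\{k\notin I\}.$$
Then $\tau_k=Mw_k+\sum_{j\le k,\,j\in I}w_j$ and $\sigma_n=B+\sum_{k\notin I}\tau_k$.

Hence $\tau_n\le\bar\tau$ if and only if $\sum_{k\in I}w_k\le W/2$. Since $Mw_k\le\tau_k\le Mw_k+W$ and $M>nW$, we have $\sigma_n\le\bar\sigma$ if and only if $\sum_{k\notin I}w_k\le W/2$. Therefore
$$I\text{ solves PARTITION}\iff\tau_n\le\bar\tau\ \text{ and }\ \sigma_n\le\bar\sigma.\tag{8}$$

*The data.* Let $\mathcal Z=\{0,\dots,n+1\}$, and let the STEM earnings levels be $s_j:=2n+3+j$ for $j=0,\dots,4$. At $z=0$, there are $4nMW$ observations at each of the STEM levels $s_1,s_3$, and at each of the non-STEM levels $3,5,\dots,2n+1$. From $z=k-1$ to $z=k\le n$, we move

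- $e_k$ observations from STEM at $s_3$ to non-STEM at $2k$;
- $w_k$ non-STEM observations from $2k+1$ to $2k$, and $B$ from $2k+1$ to $2k+2$;
- $B$ STEM observations from $s_1$ to $s_2$, and $w_k$ from $s_3$ to $s_4$.

At $z=n+1$, the STEM observations are kept. The non-STEM observations all become STEM observations: $\bar\tau$ at $s_3$, $\bar\sigma-\bar\tau$ at $s_1$, and the rest at $s_0$. The initial counts are large enough for all these moves, and the data have polynomial size.

For $1\le k\le n$,
$$\begin{aligned}(A_k-A_{k-1})(a,b)={}&e_k\big(1\{a\ge2k\}-1\{b\ge s_3\}\big)+w_k1_{[2k,2k+1)}(a)\\&-B\,1_{[2k+1,2k+2)}(a)-B\,1_{[s_1,s_2)}(b)-w_k1_{[s_3,s_4)}(b).\end{aligned}\tag{9}$$

*Any rationalizing cost gives a solution.* Let $C\in\mathcal C(\pi)$, regular or not, and run (3) from $N_0=0$. Put $I:=\{1\le k\le n:g_k(s_2)\le2k\}$. We show by induction on $k\le n$ that
$$N_k(a,s_0)\ge\sigma_k\quad\text{and}\quad N_k(a,s_2)\ge\tau_k\qquad\text{for all }a\ge2k+2.\tag{10}$$
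This is trivial for $k=0$. If it holds for $k-1$, then (9) gives
$$R_k(2k,s_0)\ge\sigma_{k-1}+e_k+w_k,\qquad R_k(2k,s_2)\ge\tau_{k-1}+e_k+w_k,$$
$$R_k(a,s_2)\ge\tau_{k-1}+e_k>0\quad\text{for }a\ge2k+2.$$
Also $R_k(2k,b)>0$ for every $b<s_1$. Condition (4) therefore forces $g_k(s_0)<2k$ and $g_k(s_2)<2k+2$.

If $k\in I$, the one-point families $(2k,s_0)$ and $(2k,s_2)$ give (10). If $k\notin I$ and $a\ge2k+2$, then $g_k(s_0)\le2k\le g_k(s_2)\le a$. So $N_k(a,s_2)\ge R_k(a,s_2)\ge\tau_k$, and
$$N_k(a,s_0)\ge R_k(2k,s_0)+R_k(a,s_2)\ge\sigma_k.$$
This proves (10).

At $z=n+1$ everyone is in STEM, so $H_{n+1}(\infty,b)=A_{n+1}(\infty,b)$. Assumption 2 and Theorem 1 give
$$N_n(\infty,b)\le A_n(\infty,b)-A_{n+1}(\infty,b).$$
The right side equals $\bar\sigma$ at $b=s_0$ and $\bar\tau$ at $b=s_2$. By (10) and (8), $I$ solves PARTITION.

*A solution gives a regular rationalizing cost.* Let $I$ solve PARTITION. At $z=0$, all unchosen earnings are $*$. Call a non-STEM worker with $Y_1=s_3$ a *holder*. At step $k\le n$, first let $e_k$ STEM workers at $s_3$ receive $Y_0=2k$ and leave STEM.

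If $k\in I$, make the following further changes.

- Another $w_k$ STEM workers at $s_3$ receive $Y_0=2k$ and leave STEM.
- Of the non-STEM workers at $2k+1$, $w_k$ enter STEM at $s_4$, and $B$ are raised to $2k+2$.
- $B$ STEM workers are raised from $s_1$ to $s_2$.

If $k\notin I$, there are now $\tau_k$ holders, all earning at most $2k$, and $\tau_k+w_k\le B$. Make the following further changes.

- All holders are raised to $2k+2$.
- Of the STEM workers at $s_1$, $\tau_k+w_k$ leave STEM. They take the $\tau_k$ wages just vacated by the holders, and $w_k$ new jobs at $2k$.
- Of the non-STEM workers at $2k+1$, $\tau_k+w_k$ enter STEM at $s_2$, and $B-\tau_k$ are raised to $2k+2$.
- $B-\tau_k-w_k$ STEM workers are raised from $s_1$ to $s_2$, and $w_k$ from $s_3$ to $s_4$.

In both cases the observed counts change as prescribed. A woman who changes sector keeps her previous wage as her unchosen earnings, and her previous unchosen earnings were $*$. So no potential earnings fall. After step $k$, there are $\tau_k$ holders, and $\sigma_k$ non-STEM workers have $Y_1\in\{s_1,s_3\}$.

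For $0\le k\le n$, let $\ell$ be the largest element of $\{1,\dots,k\}\setminus I$, or $0$ if there is none. Set
$$g_k(s_1)=0,\qquad g_k(s_2)=2\ell+1,\qquad g_k(s_3)=2\ell+2,\qquad g_k(s_4)=2n+3.$$
Interpolate linearly, and extend with slope one. Let $g_{n+1}$ be the identity. The resulting cost is regular.

Assumption 1 holds at each $k\le n$. Holders earn at least $2\ell+2$, and non-STEM workers with $Y_1=s_1$ earn a positive wage. Entrants at $s_2$ have $Y_0\le2\ell+1$, and entrants at $s_4$ have $Y_0\le2n+1$. Everyone else has unchosen earnings $*$.

Finally, by (8), the new STEM wages at $z=n+1$ can be assigned to the non-STEM workers in the order of their $Y_1$ without lowering any $Y_1$. These wages exceed every $Y_0$, so Assumption 1 holds there too.

Thus a solvable instance has $\mathcal C_+(\pi)\ne\emptyset$, and an unsolvable one has $\mathcal C(\pi)=\emptyset$. ∎
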